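# Prescribing the minimum width for universal approximation using non-squashable activation functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shin, Kim, Hwang and Park showed that networks of width $\max\{d_x,d_y,2\}$ are dense in $L^p([0,1]^{d_x},\mathbb R^{d_y})$ whenever the activation function is squashable. We study how far the minimum width can move from this value for other continuous activation functions. Let $r:\mathbb N\to\mathbb N$ be any strictly increasing subadditive function with $r(1)\ge2$, and let $\alpha\in(0,1)$. We construct one $\alpha$-Hölder sigmoidal function whose minimum width is exactly $\max\{r(d_x),d_y\}$ for all $d_x$, $d_y$ and $p$. For instance, $d_x$ can be replaced by $d_x+c$, by $d_x+\lceil\sqrt{d_x}\rceil$, or by $\lceil\lambda d_x\rceil$ for any real $\lambda>1$. The obstruction lies in the first hidden layer, and we show that no other finite requirement on that layer, apart from $d_x$ itself, can occur. The regularity is also optimal: for non-affine functions that are Hölder continuous of every order below one, width $\max\{d_x,d_y,2\}+2$ suffices.

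## 1 Introduction

Wide networks are insensitive to the choice of the activation function. Every continuous sigmoidal function gives a universal approximator with one hidden layer (Cybenko, 1989), and so does every continuous non-polynomial function (Leshno et al., 1993).

Existing results suggest that deep narrow networks are equally insensitive when the error is measured in $L^p$ on a cube. Let $d_x$ and $d_y$ be the input and output dimensions. Width $\max\{d_x,d_y\}$ is always necessary, and width $\max\{d_x,d_y,2\}$ has been proved sufficient for ever larger classes of activation functions. One may therefore expect that this width suffices whenever some finite width does. We show that this expectation fails, and that the dependence of the minimum width on $d_x$ can be prescribed.

### 1.1 Related works

**Table 1.** Bounds on the minimum width for the domain $[0,1]^{d_x}$.

| Reference | Norm | Activation | Bound |
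|---|---|---|---|
| Kidger and Lyons (2020) | uniform | continuous, non-affine† | $\le d_x+d_y+2$ |
| Chu and Weinkove (2026) | uniform | continuous, monotone | $\ge d_x+\min\{d_x,d_y\}$ ‡ |
| Park et al. (2021) | $L^p$ | continuous, non-polynomial† | $\le\max\{d_x+2,d_y+1\}$ |
| Cai (2023); Kim et al. (2024) | $L^p$ | leaky ReLU; ReLU | $=\max\{d_x,d_y,2\}$ |
| Shin et al. (2025) | $L^p$ | squashable | $=\max\{d_x,d_y\}$ if $d_x+d_y\ge3$ |
| **Theorem 3** | $L^p$ | Hölder sigmoidal, built from $r$ | $=\max\{r(d_x),d_y\}$ |

† Continuously differentiable, with nonzero derivative, at some point. ‡ For $d_x\in\{2,3,4,7,8\}$.

The closest work is that of Shin et al. (2025). They call a continuous function *squashable* if it satisfies † and its width-one networks approximate the binary step function on compact sets, away from zero, by strictly increasing maps into $[0,1]$. Their Theorem 2 shows that width $\max\{d_x,d_y,2\}$ then suffices. Their Lemma 4 implies that non-affine analytic functions are squashable. Lower bounds exceeding this width are known for uniform approximation (Hanin and Sellke, 2017; Johnson, 2019; Chu and Weinkove, 2026) and for unbounded domains (Lu et al., 2017; Park et al., 2021). For $L^p$ approximation on a cube, we know of no earlier continuous activation function whose minimum width is finite and larger than $\max\{d_x,d_y,2\}$.

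Another line of work designs activation functions to make networks small. Maiorov and Pinkus (1999) store a dense family of functions in the graph of the activation. Cheng et al. (2026) construct a continuous activation for which two hidden layers of dimensions $d_x$ and $1$ are dense in $L^p([0,1]^{d_x},\mathbb R)$, the second layer being a lookup table. Our second layer uses this idea. Our first layer adapts secret sharing (Shamir, 1979) in the form of coset coding (Ozarow and Wyner, 1984), where the secret is a linear image of the vector of shares.

### 1.2 Summary of contributions

We define the *recovery width* $r_\sigma(d)$, the number of first-layer neurons needed to locate most points of $[0,1]^d$ to any given accuracy. It bounds the minimum width from below at every depth (Lemma 1). When finite, it is strictly increasing and subadditive (Lemma 2).

Our main result is the converse. Every such function other than the familiar $r(d)=d$ is the recovery width of a Hölder sigmoidal function, whose minimum width is exactly $\max\{r(d_x),d_y\}$ (Theorem 3). In particular, the upper bounds in Table 1 can fail by an arbitrarily large factor for continuous activation functions that are $L^p$-universal at a finite width.

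We also show that the examples are extremal. They attain a general upper bound in terms of the scalar minimum width (Proposition 4), and they cannot be Hölder continuous of all orders below one (Proposition 5).

### 1.3 Organization

Section 2 fixes the notation and Section 3 states the results. Section 4 constructs the activation function and proves the main theorem from four technical lemmas. Section 5 concludes. The remaining proofs are in the appendices.

## 2 Problem setup and notations

We write $[n]=\{1,\dots,n\}$ and $\mathbb T=\mathbb R/\mathbb Z$. The norm $\|\cdot\|$ is Euclidean, $\mu_d$ is Lebesgue measure, and $P_V$ is the orthogonal projection onto $V$. The closed unit ball of the space under discussion is $\mathbb B$. Its volume is at most $6$ in every dimension. All sets and maps are Borel. The function $\mathrm{Step}$ is the indicator of $[0,\infty)$. A function is *sigmoidal* if it tends to $0$ at $-\infty$ and to $1$ at $+\infty$.

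### 2.1 Fully-connected networks

A $\sigma$ network is a map $T_L\circ\sigma\circ\cdots\circ\sigma\circ T_1$ with $L\ge2$, where the $T_i$ are affine and $\sigma$ acts coordinatewise. Its width is the largest dimension of a hidden layer. For $p\in[1,\infty)$, let $w_\sigma(d_x,d_y)$ be the least $w$ such that $\sigma$ networks of width at most $w$ and arbitrary depth are dense in $L^p([0,1]^{d_x},\mathbb R^{d_y})$. It is $\infty$ if there is no such $w$.

## 3 Main results

### 3.1 Recovery width

**Definition 1.** The *recovery width* $r_\sigma(d)$ is the least $q$ with the following property. For every $\eta>0$ there are affine maps $\ell_1,\dots,\ell_q:\mathbb R^d\to\mathbb R$ and a map $g:\mathbb R^q\to\mathbb R^d$ such that
$$\mu_d\big\{x\in[0,1]^d:\|g(\sigma(\ell_1(x)),\dots,\sigma(\ell_q(x)))-x\|>\eta\big\}\le\eta.$$
It is $\infty$ if there is no such $q$.

We call $g$ a *decoder*. Since the decoder is unrestricted, it can imitate any number of further layers. This gives the following bound.

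**Lemma 1.** *For continuous $\sigma$, we have $w_\sigma(d_x,d_y)\ge\max\{r_\sigma(d_x),d_y\}$.*

**Definition 2.** A function $r:\mathbb N\to\mathbb N$ is *admissible* if $r(a+1)>r(a)$ and $r(a+b)\le r(a)+r(b)$ for all $a,b\in\mathbb N$. We set $r(0)=0$.

**Lemma 2.** *For continuous $\sigma$, either $r_\sigma\equiv\infty$ or $r_\sigma$ is admissible.*

Both lemmas are proved in Appendix A. The only admissible function with $r(1)=1$ is $r(d)=d$, which is the recovery width of $\tanh$. All other admissible functions satisfy $r(d)>d$.

### 3.2 Minimum width with non-squashable functions

**Theorem 3.** *Let $r$ be admissible with $r(1)\ge2$, and let $\alpha\in(0,1)$. There is a sigmoidal function $\sigma:\mathbb R\to[0,1]$, $\alpha$-Hölder continuous on $\mathbb R$, such that $r_\sigma=r$ and*
$$w_\sigma(d_x,d_y)=\max\{r(d_x),d_y\}\qquad\text{for all }d_x,d_y\in\mathbb N\text{ and }p\in[1,\infty).$$
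*Two hidden layers suffice to attain this width.*

Together with Lemma 2, this shows that the finite recovery widths of continuous activation functions are exactly the admissible functions. Examples are $d+c$ for $c\in\mathbb N$, $d+\lceil d^\theta\rceil$ for $0<\theta<1$, and $\lceil\lambda d\rceil$ for real $\lambda>1$. For fixed $d_x,d_y$, every integer above $\max\{d_x,d_y\}$ thus occurs as a minimum width.

The maps $t\mapsto\sigma(Mt)$ take values in $[0,1]$ and converge to $\mathrm{Step}$ uniformly away from zero as $M\to\infty$. Hence $\sigma$ meets every requirement of squashability except † and the strict monotonicity of the step approximations. These two hypotheses cannot both be removed from the theorem of Shin et al. (2025), even if one allows a constant factor in the width.

### 3.3 Optimality of the examples

**Proposition 4.** *For continuous $\sigma$, we have $w_\sigma(d_x,d_y)\le w_\sigma(1,1)\max\{d_x,d_y,2\}$.*

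For each $k\ge2$, Theorem 3 with $r(d)=kd$ gives $w_\sigma(1,1)=k$ and equality in Proposition 4 whenever $d_x\ge\max\{d_y,2\}$.

**Proposition 5.** *Let $\sigma$ be continuous and non-affine. Suppose that on some compact interval, $\sigma$ is non-constant and $\alpha$-Hölder for every $\alpha<1$. Then $r_\sigma(d)=d$ and $w_\sigma(d_x,d_y)\le\max\{d_x,d_y,2\}+2$.*

So the function in Theorem 3 must depend on $\alpha$. Both propositions are proved in Appendix A.

## 4 Proof of Theorem 3

Fix $r$ and $\alpha$. The theorem follows from Lemma 1 and the next two lemmas, in which $\sigma$ is the function constructed in Section 4.2.

**Lemma 6.** *We have $r_\sigma\le r$. Moreover, $\sigma$ networks with two hidden layers of dimensions $r(d_x)$ and $d_y$ are dense in $L^p([0,1]^{d_x},\mathbb R^{d_y})$.*

**Lemma 7.** *We have $r_\sigma\ge r$.*

The idea is visible with two neurons. For a large integer $M$, a square wave evaluated at $(M+1)t$ says almost nothing about the rough position of $t$. The same holds at $-Mt$. However, the two phases add up to $t$, so the correlation of the two bits depends on $t$. Many widely separated values of $M$ let two neurons locate $t$, although neither can do so alone. The main difficulty is to rule out every other use of the neurons, since their weights and biases are arbitrary.

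### 4.1 Secret sharing with square waves

Fix $d$ and put $w=r(d)>d$. For $j\in[w]$, let $A_j=(1,j,\dots,j^{d-1})\in\mathbb Z^d$, and let
$$\mathcal U=\Big\{u\in\mathbb R^w:\sum_{j}u_jA_j=0\Big\}.$$
Any $d$ of the $A_j$ form a basis, which gives the following property.

**(F)** The vectors of $\mathcal U$ supported in a given set of $d+1$ indices form a line. Its nonzero vectors are nonzero at all $d+1$ indices.

Choose a basis $h_1,\dots,h_{w-d}\in\mathbb Z^w$ of $\mathcal U$. Choose real numbers $z_{k,s}$, for $k\in\mathbb N$ and $s\in[w-d]$, that are algebraically independent over $\mathbb Q$. Put $u_k=\sum_sz_{k,s}h_s$, and let $F_k$ be the field generated by the $z_{k',s}$ with $k'\ne k$. The numbers $z_{k,1},\dots,z_{k,w-d}$ are linearly independent over $F_k$, which gives a second property.

**(G)** A homogeneous linear equation with coefficients in $F_k$ that holds at $u_k$ holds on all of $\mathcal U$.

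By (F) and (G), no coordinate of $u_k$ is zero.

Let $\bar k\in[d]$ be congruent to $k$ modulo $d$, and let $\mathbf e_j$ denote the $j$-th standard basis vector. For $N\in\mathbb N$, define
$$\omega_k=\mathbf e_{\bar k}+\sum_s\big\lfloor N^{3^k}z_{k,s}\big\rfloor h_s\in\mathbb Z^w.$$
Then
$$\sum_j\omega_{k,j}A_j=A_{\bar k},\qquad \omega_k=N^{3^k}u_k+\gamma_k,\tag{1}$$
where $\gamma_k$ stays bounded as $N\to\infty$.

Let $\chi$ be the indicator of $[0,1/w)+\mathbb Z$. The *code* with parameters $(d,m,N)$ consists of the $w$ *shares*
$$\phi_j(t)=\sum_{k=1}^m2^{-k}\chi(\omega_{k,j}t),\qquad j\in[w].$$
Each share is a $1$-periodic step function with rational jump points and rational values in $[0,1]$. Knowing $\phi_j(t)$ is equivalent to knowing its $m$ bits $\chi(\omega_{k,j}t)$. We call $k$ the *round* of a bit.

Put $\delta=1/(dw^d)$ and $t_j(x)=\delta A_j\cdot x$, so that $0\le t_j\le1/w$ on $[0,1]^d$. The following lemma, proved in Appendix B, says that all the shares together locate the input.

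**Lemma 8.** *For every $d$ and $\eta>0$ there is $m$ such that the following holds for all large $N$. Some decoder $g$ with values in $[0,1]^d$ satisfies*
$$\mu_d\big\{x\in[0,1]^d:\|g(\phi_1(t_1(x)),\dots,\phi_w(t_w(x)))-x\|>\eta\big\}\le\eta.$$

To measure what fewer shares reveal, let $e\ge1$. For a map $Y$ defined on $\mathbb B\subset\mathbb R^e$ and $\varepsilon\in(0,1]$, put
$$S_\varepsilon(Y)=\sup_g\ \mu_e\{x\in\mathbb B:\|g(Y(x))-x\|\le\varepsilon\}.$$
This quantity has three elementary properties.

- **(S1)** If $Y$ takes at most $K$ values, then $S_\varepsilon(Y)\le6K\varepsilon$.
- **(S2)** Suppose that $Z$ takes at most $K$ values and that $Y'$ is a function of $(Y,Z)$ outside a set of measure $\eta$. Then $S_\varepsilon(Y')\le KS_\varepsilon(Y)+\eta$.
- **(S3)** If $Z$ is defined on $\mathbb R^e$ and $V\ne\mathbb R^e$ is a subspace, then $S_\varepsilon(P_V,Z)\le6\sup_{z\in V}S_\varepsilon\big(Z(z+\cdot)|_{V^\perp}\big)$.

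The first two are union bounds. The third follows from Fubini's theorem, because $\mathbb B$ lies in the product of the unit balls of $V$ and $V^\perp$.

The next lemma is the core of the argument. Apart from a bounded number of bits, $q$ shares reveal at most a projection of the input onto a subspace $V$ with $r(\dim V)\le q$. Its proof is in Appendix C.

**Lemma 9.** *Fix $d,m,n,H\in\mathbb N$. The following holds for all large $N$. Let $e,q\in[n]$ and $\tau:[q]\to[w]$. Let $\ell_1,\dots,\ell_q:\mathbb R^e\to\mathbb R$ be affine with gradients of norm at most $n$, and put $Y=(\phi_{\tau(i)}\circ\ell_i)_{i\in[q]}$. Let $Z$ be constant on each piece of a partition of $\mathbb B$ into at most $H$ convex sets, and let $\varepsilon\in(0,1]$. Then there is a subspace $V\subset\mathbb R^e$ with $r(\dim V)\le q$ and*
$$S_\varepsilon(Y,Z)\le C_q\,S_\varepsilon(P_V,Z)+\frac1n,\qquad C_q=6^q8^{q^3}.$$

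It is essential that $C_q$ does not depend on $m$.

### 4.2 Construction of the activation function

**The codes.** Let $d_1,d_2,\dots$ be a sequence containing every positive integer infinitely often. We choose code $n$, with parameters $(d_n,m_n,N_n)$, after codes $1,\dots,n-1$.

First take $m_n$ from Lemma 8 with $\eta=1/n$. Next take $H_n$ with the following property: any tuple of at most $n$ shares of earlier codes, composed with affine maps whose gradients have norm at most $n$, is constant on the pieces of a partition of $\mathbb B$ into at most $H_n$ convex sets. Such an $H_n$ exists, independently of the dimension, because the earlier shares have boundedly many jumps in any interval of length $2n$. Finally take $N_n$ large enough for Lemma 8 and for Lemma 9 with parameters $(d_n,m_n,n,H_n)$.

**The blocks.** A *table* is a function $[0,1]\to\mathbb Q\cap[0,1]$ that vanishes outside a finite set of rational points. Let $\psi_1,\psi_2,\dots$ list all tables and the restrictions to $[0,1]$ of all shares, with a separate index for each share of each code.

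The *breakpoints* of $\psi_b$ are $0$, $1$ and its discontinuities. Choose $L_b\in\mathbb N$ so that multiplication by $L_b$ sends the breakpoints to integers at least $b$ apart. Starting from $R_0=1$, put
$$o_b=R_{b-1}+b(R_{b-1}+L_b),\qquad R_b=o_b+L_b,\qquad \mathcal J_b=[o_b,R_b].$$
We call $\mathcal J_b$ the $b$-th *block*, and define
$$\sigma_0(t)=\begin{cases}1-\dfrac1b\,\psi_b\Big(\dfrac{t-o_b}{L_b}\Big)&\text{if }t\in\mathcal J_b,\\[2mm] \mathrm{Step}(t)&\text{if $t$ is in no block.}\end{cases}$$

**Interpolation.** Linear interpolation of $\sigma_0$ would create intervals on which one neuron is injective, so we use a Cantor function. Let $\rho=2^{-1/\alpha}<1/2$. Consider the Cantor set obtained from $[0,1]$ by repeatedly keeping the two end subintervals of relative length $\rho$. Its Cantor function $\kappa$ is $\alpha$-Hölder. Define
$$\sigma(z+t)=\sigma_0(z)+\big(\sigma_0(z+1)-\sigma_0(z)\big)\kappa(t),\qquad z\in\mathbb Z,\ t\in[0,1].$$
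Then $\sigma$ takes values in $[0,1]$ and is sigmoidal. It is bounded and $\alpha$-Hölder with a common constant on all intervals $[z,z+1]$, so it is $\alpha$-Hölder on $\mathbb R$.

Let $\mathcal Z\subset\mathbb Z$ consist of $0$ and the points $o_b+L_bt$ with $t$ a breakpoint of $\psi_b$. The gaps between consecutive points of $\mathcal Z$ tend to infinity, and
$$\sigma(t)=\sigma_0(t)\quad\text{whenever }\operatorname{dist}(t,\mathcal Z)\ge1.\tag{2}$$

### 4.3 Proof of Lemma 6

Let $d=d_x$ and $w=r(d)$. Take $n$ with $d_n=d$, and let $b_1,\dots,b_w$ be the indices of the shares of code $n$. The first hidden layer is
$$\Phi(x)_j=\sigma\big(o_{b_j}+L_{b_j}t_j(x)\big),\qquad j\in[w].$$

By (2), the set of $t\in[0,1]$ with $\sigma(o_b+L_bt)\ne\sigma_0(o_b+L_bt)$ has measure at most $2/b$. For uniform $x$, the variable $t_j(x)$ has density at most $1/\delta$, since the first coordinate of $A_j$ is $1$. Hence
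$$\Phi(x)_j=1-\phi_j(t_j(x))/b_j\quad\text{for all }j$$
outside a set of measure at most $2w/(\delta\min_jb_j)$. This bound tends to zero as $n\to\infty$ with $d_n=d$.

Given $\eta>0$, Lemma 8 therefore provides, for large $n$, a finite set $\mathcal P\subset(\mathbb Q\cap[0,1])^w$ and a map $g:\mathcal P\to[0,1]^d$ such that
$$\Phi(x)\in\mathcal P\quad\text{and}\quad\|g(\Phi(x))-x\|\le\eta\tag{3}$$
outside a set of measure at most $\eta$. Thus $r_\sigma(d)\le r(d)$.

For density, it suffices after rescaling to approximate a continuous $f^*:[0,1]^d\to[0,1]^{d_y}$. Choose $\lambda\in(\mathbb Q\cap(0,1/w))^w$ so that $y\mapsto\lambda\cdot y$ is injective on $\mathcal P$. For each $i\in[d_y]$, choose a table $\psi_{c_i}$ with
$$|\psi_{c_i}(\lambda\cdot y)-f^*(g(y))_i|\le\eta\quad\text{for all }y\in\mathcal P.$$
Define
$$f(x)_i=c_i\Big(1-\sigma\big(o_{c_i}+L_{c_i}\,\lambda\cdot\Phi(x)\big)\Big).$$
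This network has hidden dimensions $w$ and $d_y$.

We may take every point $\lambda\cdot y$, $y\in\mathcal P$, to have a nonzero table value. It is then a breakpoint, so it is sent to an integer, where $\sigma=\sigma_0$. Thus $f(x)_i=\psi_{c_i}(\lambda\cdot\Phi(x))$ whenever (3) holds. For every $x$ we have $\lambda\cdot\Phi(x)\in[0,1]$. Since $\sigma(\mathcal J_b)\subset[1-1/b,1]$, it follows that $f(x)\in[0,1]^{d_y}$. Uniform continuity of $f^*$ now gives $\|f-f^*\|_{L^p}\to0$ as $\eta\to0$. ∎

### 4.4 Proof of Lemma 7

We first show that combining different codes does not help. Fix $G>0$. Let $\Sigma_\varepsilon(q,e)$ be the supremum of $S_\varepsilon(Y)$ over all tuples $Y$ of at most $q$ functions $\phi\circ\ell$. Here $\phi$ is a share of any of the chosen codes, and $\ell:\mathbb R^e\to\mathbb R$ is affine with gradient of norm at most $G$.

**Lemma 10.** *If $q<r(e)$, then $\Sigma_\varepsilon(q,e)\to0$ as $\varepsilon\to0$.*

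*Proof.* We use induction on $q$, for all $e$ at once. The case $q=0$ is (S1). Fix an integer $n_0\ge\max\{q,e,G\}$, and let $n$ be the largest index of a code used in $Y$.

If $n\le n_0$, then $Y$ takes at most $K=K(n_0,q)$ values, so $S_\varepsilon(Y)\le6K\varepsilon$.

If $n>n_0$, write $Y=(Y',Z)$, where $Y'$ consists of the $q_1\ge1$ entries from code $n$. By the choice of $H_n$ and $N_n$, Lemma 9 gives a subspace $V$ with $r(\dim V)\le q_1$ and
$$S_\varepsilon(Y)\le C_qS_\varepsilon(P_V,Z)+1/n_0.$$
Since $q_1<r(e)$, we have $V\ne\mathbb R^e$. Subadditivity gives
$$q-q_1<r(e)-r(\dim V)\le r(e-\dim V).$$
Restricting an affine map to a translate of $V^\perp$ does not increase the norm of its gradient. Applying (S3) and combining the two cases, we get
$$\Sigma_\varepsilon(q,e)\le6K\varepsilon+6C_q\max\Sigma_\varepsilon(q',e')+1/n_0,$$
where the maximum is over $q'<q$ and $e'\in[e]$ with $q'<r(e')$. Let $\varepsilon\to0$ and then $n_0\to\infty$. ∎

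The next lemma, proved in Appendix D, shows that a neuron can extract essentially nothing from $\sigma$ except one share.

**Lemma 11.** *For every $\eta\in(0,1)$ there is $K\ge2$ with the following property. Every nondegenerate compact interval $\mathcal J$ has a subset $\mathcal E$ with $\mu_1(\mathcal E)\le2\eta\,\mu_1(\mathcal J)$ such that one of the following holds.*

1. *The function $\sigma$ takes at most $K$ values on $\mathcal J\setminus\mathcal E$.*
2. *For some share $\psi_b$, we have $\mu_1(\mathcal J)\le L_b/\eta$, $\sigma_0=1$ on $\mathcal J\setminus\mathcal J_b$, and $\sigma=\sigma_0$ on $\mathcal J\setminus\mathcal E$.*

Now let $q<r(d)$ and $\Phi=(\sigma\circ\ell_i)_{i\in[q]}$, with arbitrary affine maps $\ell_i$ on $\mathbb R^d$. Discard the constant ones, and apply Lemma 11 to each interval $\ell_i(\mathbb B)$, whose length is $2\|\nabla\ell_i\|$. The preimage of $\mathcal E$ in $\mathbb B$ has measure at most $6\mu_1(\mathcal E)/\|\nabla\ell_i\|\le24\eta$.

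Outside this preimage, in case 1 the neuron takes at most $K$ values. In case 2 it is determined by the bit $\mathbf 1[\ell_i\in\mathcal J_b]$ and by a share composed with $(\ell_i-o_b)/L_b$. The gradient of this affine map has norm at most $1/\eta$. With $G=1/\eta$, property (S2) gives
$$S_\varepsilon(\Phi)\le K^q\,\Sigma_\varepsilon(q,d)+24q\eta.$$
Let $\varepsilon\to0$ and then $\eta\to0$. By Lemma 10, $\sup_\Phi S_\varepsilon(\Phi)\to0$.

If $r_\sigma(d)\le q$, then Definition 1, rescaled to $[-1,1]^d$, would give $\sup_\Phi S_\varepsilon(\Phi)=\mu_d(\mathbb B)$ for every $\varepsilon$. Hence $r_\sigma(d)>q$. ∎

## 5 Conclusion

Outside the squashable class, the minimum width can depend on the input dimension through any strictly increasing subadditive function with $r(1)\ge2$. This holds for sigmoidal functions of any fixed Hölder order below one, and it accounts for every finite obstruction beyond $d_x$ that the first hidden layer can cause. We have not determined whether deeper layers can cause further obstructions. In particular, it remains open whether $w_\sigma(d_x,d_y)\le\max\{r_\sigma(d_x),d_y,2\}$ for every continuous non-affine $\sigma$.

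## A On general activation functions

### A.1 Proof of Lemma 1

The bound $w_\sigma(d_x,d_y)\ge d_y$ holds for every activation function (Park et al., 2021; see also Shin et al., 2025, Lemma 7).

Suppose that width $q$ gives density. Partition the cube into cubes of diameter at most $\eta$ and number them. Let the first coordinate of $f^*(x)$ be the number of the cube containing $x$, and let the other coordinates be zero. Choose a network $f$ of width at most $q$ with $\|f-f^*\|_{L^p}^p\le2^{-p}\eta$. Rounding $f(x)_1$ identifies the cube containing $x$ outside a set of measure at most $\eta$. Since $f$ is a function of its first hidden layer, $r_\sigma(d_x)\le q$. ∎

### A.2 Proof of Lemma 2

Recovering two groups of coordinates separately gives $r_\sigma(a+b)\le r_\sigma(a)+r_\sigma(b)$.

Suppose that $q=r_\sigma(d+1)<\infty$, and take $\ell_1,\dots,\ell_q$ and $g$ as in Definition 1. The unit cube contains a cube of side $s=(d+1)^{-1/2}$ in every orientation. Choose one with an edge parallel to $\nabla\ell_q$, or any one if this gradient is zero. By Fubini's theorem, on some slice orthogonal to that edge the decoder fails on a set of relative measure at most $\eta s^{-d-1}$. The last neuron is constant on this slice. Rescaling the slice to $[0,1]^d$ and letting $\eta\to0$ gives $r_\sigma(d)\le q-1$.

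Thus if $r_\sigma$ is finite somewhere, it is finite at $1$, hence finite everywhere, and it is admissible. ∎

### A.3 Proof of Proposition 4

Let $k=w_\sigma(1,1)<\infty$ and $W=\max\{d_x,d_y,2\}$. By Shin et al. (2025), $\tanh$ networks of width $W$ are dense. We simulate such a network layer by layer.

Suppose that the input $F^*$ of a $\tanh$ layer is approximated in $L^p$ by $F$, which is affine or a $\sigma$ network of width at most $kW$. By continuity, the coordinates of $F$ are bounded on the cube by some $R$. For $\eta\in(0,1)$, choose a scalar $\sigma$ network $\zeta$ of width at most $k$ with $\int_{-R}^{R+1}|\zeta-\tanh|^p\le\eta^2$. Averaging over $s\in[0,\eta]$ yields an $s$ with
$$\sum_i\int_{[0,1]^{d_x}}\big|(\zeta-\tanh)(F(x)_i+s)\big|^p\,dx\le W\eta.$$
Apply $\zeta(\cdot+s)$ to all coordinates of $F$ in parallel. The width stays at most $kW$. Since $\tanh$ is Lipschitz, the result is arbitrarily close to $\tanh(F^*)$ in $L^p$ when $\|F-F^*\|_{L^p}$ and $\eta$ are small. Induction over the layers finishes the proof. ∎

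### A.4 Proof of Proposition 5

Let $M_\alpha\in(0,\infty)$ be the $\alpha$-Hölder seminorm of $\sigma$ on the given interval. Choose $a<b$ in that interval with $|\sigma(b)-\sigma(a)|\ge\alpha M_\alpha(b-a)^\alpha$. Then for $t\in[0,1]$,
$$1-\frac{(1-t)^\alpha}{\alpha}\le\frac{\sigma(a+t(b-a))-\sigma(a)}{\sigma(b)-\sigma(a)}\le\frac{t^\alpha}{\alpha}.$$
Both bounds tend to $t$ uniformly as $\alpha\to1$. After rescaling, one neuron therefore approximates the identity on any compact interval. Hence $r_\sigma(1)=1$, and $r_\sigma(d)=d$ by Lemma 2.

If $\sigma$ is a polynomial, it is squashable and the width bound follows. Otherwise we use the register construction of Kidger and Lyons (2020). Start from a $\tanh$ network of width $W=\max\{d_x,d_y,2\}$. By Leshno et al. (1993), $\tanh$ is approximated uniformly on compact sets by linear combinations of $\sigma$ neurons. Each combination can be evaluated one term per layer. One $\sigma$ neuron computes the next term, one identity neuron holds the partial sum, and $W$ identity neurons hold the current coordinates. This uses width $W+2$.

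Finally, replace the identity neurons by their one-neuron approximations. By uniform continuity on compact sets, the resulting error can be made arbitrarily small. ∎

## B Proof of Lemma 8

Let $X$ be uniform on $[0,1]^d$, and put $\Theta_{k,j}=\omega_{k,j}t_j(X)\in\mathbb T$ for $k\in[m]$ and $j\in[w]$. Define a random array $\Theta^*$ as follows. Given $X$, its rows are independent, and row $k$ is uniform on
$$\Big\{\theta\in\mathbb T^w:\sum_j\theta_j=t_{\bar k}(X)\Big\}.$$

We claim that, for fixed $m$, the pair $(X,\Theta)$ converges in law to $(X,\Theta^*)$ as $N\to\infty$. It suffices to compare the expectations of $F(X)\exp(2\pi\mathrm i\,v\cdot\Theta)$ for continuous $F$ and $v\in\mathbb Z^{m\times w}$.

If every row of $v$ is constant, then by (1) both $v\cdot\Theta$ and $v\cdot\Theta^*$ equal $\sum_kv_{k,1}t_{\bar k}(X)$.

Otherwise the expectation for $\Theta^*$ is zero. Let $k$ be the last non-constant row. Then
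$$\sum_jv_{k,j}u_{k,j}A_j\ne0.$$
Indeed, if this sum vanished, then by (G) coordinatewise multiplication by $v_k$ would map $\mathcal U$ into itself. By (F), $v_k$ would be constant on every set of $d+1$ indices, and hence constant.

Later rows contribute $O(1)$ to the gradient of $v\cdot\Theta$, and earlier rows contribute $o(N^{3^k})$. So this gradient has norm of order $N^{3^k}$. By the Riemann–Lebesgue lemma, the expectation for $\Theta$ tends to zero. This proves the claim.

Given $X=x$, the probability that $\chi(\Theta^*_{k,j})=1$ for all $j$ is
$$\frac{t_{\bar k}(x)^{w-1}}{(w-1)!}.\tag{4}$$
To see this, note that $w$ numbers in $[0,1/w)$ have sum less than $1$, and that $t_{\bar k}(x)\le1/w$. Up to a null set, the event therefore says that the first $w-1$ phases, taken in $[0,1)$, have sum at most $t_{\bar k}(x)$. These phases are independent and uniform.

As $\bar k$ ranges over $[d]$, the numbers (4) define a continuous injective map on the cube, because $A_1,\dots,A_d$ form a basis. Its inverse is uniformly continuous. By Chebyshev's inequality, the empirical frequencies of these events estimate the $d$ numbers in probability as $m\to\infty$, uniformly in $x$. Hence for some $m$ there is a decoder $g$, with values in the cube and acting on the bits, such that
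$$\Pr\big(\|g(\chi(\Theta^*))-X\|\ge\eta\big)<\eta.$$
Each $\Theta^*_{k,j}$ is uniform on $\mathbb T$ since $w\ge2$, so it almost surely avoids the jumps of $\chi$. By convergence in law, the same inequality holds for $\Theta$ when $N$ is large. ∎

## C Proof of Lemma 9

Suppose that there are counterexamples along a sequence $N\to\infty$. The maps $\ell_i$, the map $Z$ and the number $\varepsilon$ may all depend on $N$. Pass to a subsequence on which $e,q,\tau$ are fixed and the following quantities converge:

- the gradients $a_i=\nabla\ell_i$, with limits $\tilde a_i$;
- the vectors $\gamma_k$ in (1), with limits $\tilde\gamma_k$;
- the phases $\omega_{k,\tau(i)}\ell_i(0)\in\mathbb T$.

We find one subspace $V$ for which the conclusion holds along a further subsequence, which is a contradiction.

**Step 1: the subspace.** Say that $j\in[w]$ is used $|\tau^{-1}(j)|$ times. Let $\mathcal D\subset[w]$ consist of $d$ least used indices, and put
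$$V=\operatorname{span}\{\tilde a_i:\tau(i)\in\mathcal D\}.$$
For $s\ge1$, let $e_s$ be the number of indices in $\mathcal D$ used at least $s$ times. Then $\dim V\le\sum_se_s$. If $e_s\ge1$, all $w-d$ indices outside $\mathcal D$ are also used at least $s$ times. Strict monotonicity of $r$ gives $r(e_s)\le r(d)-(d-e_s)=e_s+w-d$. By subadditivity,
$$q\ge\sum_{s:\,e_s\ge1}(e_s+w-d)\ge\sum_sr(e_s)\ge r(\dim V).$$

**Step 2: exceptional rounds.** For $c\in\mathbb R^q$, write $Tc=\sum_ic_ia_i$ and $\tilde Tc=\sum_ic_i\tilde a_i$. Let $\mathcal C$ be the countable set of vectors
$$c(k,v)=(v_iu_{k,\tau(i)})_{i\in[q]},\qquad k\in[m],\ v\in\mathbb Z^q.$$
These vectors do not depend on $N$. By a diagonal argument, we may assume that
$$\nu(c)=\lim\frac{\log\|Tc\|}{\log N}\in[-\infty,0]$$
exists for every $c\in\mathcal C$.

Vectors with distinct finite values of $\nu$ are linearly independent. Indeed, after applying $T$ to a nontrivial linear combination of them, one term dominates all the others. Hence the set $\mathcal V$ of finite values of $\nu$ has at most $q$ elements.

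Let $\mathcal W$ be the span of $\{c\in\mathcal C:\tilde Tc=0\}$. Choose a basis of $\mathcal W$ from this set, and fix one representation $c(k,v)$ of each basis vector. Call a round $k$ *exceptional* if at least one of the following holds:

- (a) $-3^k\in\mathcal V$;
- (b) $3^k-3^{k'}\in\mathcal V-\mathcal V$ for some $k'<k$;
- (c) $k$ occurs in the representation of a basis vector.

The difference $3^k-3^{k'}$ lies in $[2\cdot3^{k-1},3^k)$, so it determines $k$. There are therefore at most $q+q^2+q\le3q^2$ exceptional rounds. Their bits in $Y$ jointly take at most $8^{q^3}$ values. Call the other rounds *regular*.

**Step 3: slow bits.** Let $k$ be regular and $i\in[q]$. Since $u_{k,\tau(i)}\ne0$ and (a) fails, considering $c(k,\mathbf e_i)$ shows that $N^{3^k}\|a_i\|$ tends to $0$ or to $\infty$. Call the pair $(k,i)$ *slow* or *fast* accordingly.

Fix an $i$ that has a slow pair. Put $j=\tau(i)$, and let $k^*$ be the largest round with $(k^*,i)$ slow. The jumps of $t\mapsto\chi(\omega_{k,j}t)$ lie in $(w\omega_{k,j})^{-1}\mathbb Z$. Two distinct jump points from rounds $k,k'<k^*$ are thus at distance at least
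$$\frac1{w|\omega_{k,j}\omega_{k',j}|}\ge c_0N^{-2\cdot3^{k^*-1}},$$
with $c_0>0$ independent of $N$. The interval $\ell_i(\mathbb B)$ has length $o(N^{-3^{k^*}})$, so for large $N$ it contains at most one such point. The bits of entry $i$ in rounds below $k^*$ then take at most three values on $\mathbb B$. Including round $k^*$ gives at most six.

Let $Y^\circ$ be the tuple of bits of the fast pairs. Steps 2 and 3, together with (S2), give for large $N$
$$S_\varepsilon(Y,Z)\le C_q\,S_\varepsilon(Y^\circ,Z).\tag{5}$$

**Step 4: characters of the fast phases.** Let $\Theta(x)=(\omega_{k,\tau(i)}\ell_i(x))$, indexed by the fast pairs. Let $v=(v_{k,i})$ be an integer array supported on these pairs, and write $v_k\in\mathbb Z^q$ for its rows. By (1), the gradient of $v\cdot\Theta$ is
$$\sum_{k\text{ regular}}N^{3^k}\,Tc(k,v_k)+\sum_{k\text{ regular}}\sum_iv_{k,i}\gamma_{k,\tau(i)}a_i.\tag{6}$$
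We claim that either its norm tends to infinity or it converges to a vector in $V$.

The second sum is bounded. The $k$-th term of the first sum has growth exponent $3^k+\nu(c(k,v_k))$. Since (a) and (b) fail, the finite exponents are nonzero and pairwise distinct. If some exponent is positive, one term dominates and the norm of (6) tends to infinity.

Otherwise every term of the first sum tends to zero. In particular $\tilde Tc(k,v_k)=0$, so $c(k,v_k)\in\mathcal W$ for every regular $k$. Since (c) fails, $\mathcal W$ has a basis with entries in $F_k$. The condition
$$(v_{k,i}u_{\tau(i)})_{i\in[q]}\in\mathcal W$$
is therefore a homogeneous linear system in $u$ with coefficients in $F_k$. It holds at $u_k$, so by (G) it holds on $\mathcal U$. Applying $\tilde T$ gives
$$\sum_ju_jb_{k,j}=0\quad\text{for all }u\in\mathcal U,\qquad\text{where } b_{k,j}=\sum_{i:\,\tau(i)=j}v_{k,i}\tilde a_i.$$
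For $j\in\mathcal D$, we have $b_{k,j}\in V$ by definition. For $j\notin\mathcal D$, property (F) provides $u\in\mathcal U$ with support $\mathcal D\cup\{j\}$, so again $b_{k,j}\in V$. Hence (6) converges to $\sum_{k,j}\tilde\gamma_{k,j}b_{k,j}\in V$, which proves the claim.

In the first case of the claim, $\exp(2\pi\mathrm i\,v\cdot\Theta)$ tends to zero weak-$*$ in $L^\infty(\mathbb B)$, by the Riemann–Lebesgue lemma. In the second case it converges uniformly to a function of $P_Vx$. So for every trigonometric polynomial $Q$, the function $Q(\Theta)$ converges weak-$*$ to a function of $P_Vx$.

**Step 5: the fast bits.** Pass to a subsequence on which $\mathbf 1[Y^\circ=y]$ converges weak-$*$ for each of the finitely many bit strings $y$. This indicator is a product of factors $\chi$ or $1-\chi$, each evaluated at one coordinate of $\Theta$.

Approximate each factor in $L^1(\mathbb T)$ by a Fejér mean, which takes values in $[0,1]$, and let $Q$ be the product of these means. The error in the product is at most the sum of the errors in the factors. Each coordinate of $\Theta$ has a gradient whose norm tends to infinity, so it is asymptotically equidistributed modulo one. Hence
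$$\limsup_N\big\|\mathbf 1[Y^\circ=y]-Q(\Theta)\big\|_{L^1(\mathbb B)}$$
can be made arbitrarily small.

Functions of $P_Vx$ form a closed subspace of $L^1(\mathbb B)$. By Step 4, the weak-$*$ limit of $\mathbf 1[Y^\circ=y]$ therefore has the form $\beta_y(P_Vx)$. We may take $\beta_y\ge0$ and $\sum_y\beta_y=1$.

By the Blaschke selection theorem, the indicators of convex subsets of $\mathbb B$ form a relatively compact subset of $L^1(\mathbb B)$. Bounded weak-$*$ convergence is uniform on such a set. Thus
$$\sup_{\mathcal K\subset\mathbb B\text{ convex}}\left|\int_{\mathcal K}\big(\mathbf 1[Y^\circ(x)=y]-\beta_y(P_Vx)\big)\,dx\right|\to0.\tag{7}$$

**Step 6: decoding.** Let $g$ be any decoder for $(Y^\circ,Z)$. For each $y$, the set
$$\mathcal K_y=\{x\in\mathbb B:\|g(y,Z(x))-x\|\le\varepsilon\}$$
is a disjoint union of at most $H$ convex sets. By (7), the measure of the set on which $g$ succeeds is
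$$\sum_y\int_{\mathcal K_y}\mathbf 1[Y^\circ(x)=y]\,dx=\sum_y\int_{\mathcal K_y}\beta_y(P_Vx)\,dx+o(1),$$
uniformly in $g$, $Z$ and $\varepsilon$.

The last sum is the average success of a randomized decoder for $(P_V,Z)$. This decoder uses an independent uniform seed to draw $y$ with probability $\beta_y(P_Vx)$, and returns $g(y,Z(x))$. For each fixed seed it is an ordinary decoder, so the sum is at most $S_\varepsilon(P_V,Z)$. With (5), we obtain
$$S_\varepsilon(Y,Z)\le C_q\,S_\varepsilon(P_V,Z)+o(1).$$
Since $r(\dim V)\le q$ by Step 1, this contradicts the choice of the counterexamples for large $N$. ∎
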